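# MINIMIZING QUADRATIC FUNCTIONS WITH LAPLACIAN-TYPE HESSIANS AND SEPARABLE CONVEX CONSTRAINTS IN NEARLY LINEAR TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized algorithm is proposed for minimizing a strictly convex quadratic function over a product of $m$ arbitrary closed convex subsets of $\mathbb R^d$ given by their projections. The Hessian is assumed to be spectrally equivalent, with ratio $\gamma$, to $M\otimes I_d$. Here $M$ is a given positive definite sum of a graph Laplacian and a nonnegative diagonal matrix, with $N$ nonzero entries and condition number at most $\kappa$. Each step reduces the expected error by the factor $1-1/(4\gamma)$. In exact arithmetic, it costs one multiplication by the Hessian and $N(d\log 2m\kappa)^{O(1)}$ further operations and projections. The proof replaces the graph by a tree in a way that respects all separable convex constraints, and then solves convex problems on trees from function values alone. Applications include three-dimensional (3D) contact problems with given friction on unstructured shape-regular meshes.

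**Key words.** quadratic function, separable convex constraints, preconditioning, graph Laplacian, nearly linear time, convergence rate

**AMS subject classifications.** 65K05, 90C25, 68W20

## 1. Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^{md}} f(x),\qquad f(x)=\tfrac12x^\top Ax-x^\top b+\sum_{i=1}^m\chi_i(x_i), \tag{1.1}$$

where $A$ is symmetric positive definite, $x$ consists of segments $x_1,\dots,x_m\in\mathbb R^d$, and $\chi_i:\mathbb R^d\to(-\infty,\infty]$ are closed proper convex functions. Three cases motivate this formulation.

- If $\chi_i$ is the indicator of a closed convex set $\Omega_i$, then (1.1) is the problem with *separable convex constraints* studied by Kučera [14]. Simple bounds have $d=1$, while the circular and ellipsoidal constraints of [14] have $d=2$.
- If $d=3$, $A$ is a stiffness matrix, and $\chi_i$ combines nonpenetration with a friction term, we get a *3D contact problem with given friction*.
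- If $A=M\otimes I_d$, where $M$ is a graph Laplacian plus a nonnegative diagonal matrix, we get *Laplacian regularized minimization* [22].

Extending the work of Dostál and Schöberl [10], Kučera proved that an active set algorithm reduces the error in $f$ by the factor $1-\frac14\kappa(A)^{-1}$ per step, whatever the constraints are. Here $\kappa(A)$ is the spectral condition number. The aim behind such estimates is a solver whose cost is proportional to the size of the problem. For linear systems one reaches this aim by preconditioning. With constraints there is an obstacle: in the norm of a good preconditioner, the projection onto $\Omega_1\times\dots\times\Omega_m$ no longer splits, and it is a problem of the same kind as (1.1).

Several ways around this obstacle are known. Acceleration replaces $\kappa(A)$ by its square root [19]. Domain decomposition keeps the condition number bounded as long as the subdomains contain a bounded number of elements [9]. Multigrid methods [11] use a hierarchy of meshes, and sharp mesh-dependent bounds on their global rates were recently found by Park [20]. For sets with known barriers, interior point methods need about $\sqrt m$ linear systems, which for $A=M\otimes I_d$ can each be solved in nearly linear time [15, 21].

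For scalar segments much more is known. Chen, Peng, and Wang [5] minimize a Laplacian quadratic function under simple bounds in nearly linear time, and almost linear time is known for scalar convex flow problems [4]. The method of [5] compresses convex functions of one variable by rounding their breakpoints. For general graphs and $d\ge2$, even with circular constraints, the best published bounds known to us are $N\sqrt\kappa$ and $N\sqrt m$, up to logarithms and powers of $d$. Here $N$ is the number of nonzero entries of $M$, and $\kappa$ bounds its condition number.

We remove the obstacle for all Laplacian preconditioners, all $d$, and all $\chi_i$ whose values and proximal points can be computed. If $A\preceq M\otimes I_d\preceq\gamma A$, a randomized algorithm attains Kučera's factor in expectation, with $\kappa(A)$ replaced by $\gamma$ (Theorem 5.1). In exact arithmetic, one step costs a multiplication by $A$ and $N(d\log2m\kappa)^{O(1)}$ other operations (Theorem 6.6). The exponents are large, so this is a complexity result and not yet a practical method.

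The proof has two parts. First, we split each vertex into copies and make the copies the leaves of a tree. Copying a vector to the leaves increases its energy by at most a polylogarithmic factor, and averaging the copies does not increase it. Both operations preserve every separable convex constraint. The construction draws on additive multilevel preconditioning [2], random hierarchical partitions [1], Cauchy projections [13], Moser's logarithmic estimate [18], and the pointwise inequalities of Hajłasz [12].

Second, we solve convex problems on trees in nearly linear time from function values. The closest results are due to Dong, Lee, and Ye [8], who treat problems of small treewidth with explicit barriers, and to Dong et al. [7], who obtain a nearly linear number of oracle calls for sums of low-dimensional functions, but not a nearly linear running time. We borrow the idea of lazy updates along a central path from [8], and the smoothing from Bubeck and Eldan [3].

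Section 2 lists the assumptions and the quoted results, and section 3 states the algorithm. The tree is constructed in section 4, and the rate is proved in section 5. Section 6 contains the solver on trees and the operation count. Section 7 gives two applications.

## 2. Preliminaries and notations

We denote the solution to (1.1) by $x^*$, the Euclidean norm by $\|\cdot\|$, and put $\|y\|_S^2=y^\top Sy$. For $x\in\mathbb R^{md}$, we abbreviate $\|x\|_{M\otimes I_d}$ to $\|x\|_M$. The *oscillation* of a function is the difference between its maximum and its minimum. Constants in $O(\cdot)$ are absolute, except in section 7.

Throughout the paper we are given a matrix $M=L+\operatorname{diag}(c_1,\dots,c_m)$ with $N$ nonzero entries, where $c_i\ge0$ and

$$(Lx)_i=\sum_{j\ne i}w_{ij}(x_i-x_j),\qquad w_{ij}=w_{ji}\ge0.$$

After multiplying $f$ and $M$ by a constant, we assume for a known $\kappa\ge2$ and some $\gamma\ge1$ that

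$$\kappa^{-1}I\preceq M\preceq I, \tag{2.1}$$

$$A\preceq M\otimes I_d\preceq\gamma A. \tag{2.2}$$

We set

$$\Lambda=\log_2(2m\kappa),\qquad J=\lceil\log_2\kappa\rceil,\qquad \omega=J+2.$$

An *operation* is an exact arithmetic operation or comparison, the evaluation of an elementary function or an integer part, the drawing of a uniform random number, or an oracle call. An oracle call returns a value of some $\chi_i$, or the minimizer of $\chi_i+\frac a2\|\cdot-y\|^2$ for given $a>0$ and $y$. If $\chi_i$ is the indicator of $\Omega_i$, both amount to one projection onto $\Omega_i$.

If $\psi$ is convex, $\psi(0)=0$, and $c\ge1$, then

$$\psi(e/c)+\tfrac c2\|e/c\|_S^2\le\tfrac1c\left(\psi(e)+\tfrac12\|e\|_S^2\right). \tag{2.3}$$

We shall use the following known results.

**THEOREM 2.1** ([21]). *Let $S$ be a symmetric positive definite, diagonally dominant matrix with $N$ nonzero entries. Given $q$ and $\epsilon\in(0,\frac12)$, a randomized algorithm finds $y$ with $\|y-S^{-1}q\|_S\le\epsilon\|S^{-1}q\|_S$ in an expected number of $N(\log 4N)^{O(1)}\log(1/\epsilon)$ operations.*

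**THEOREM 2.2** ([3, 17]). *Let $X$ be an affine function of a random vector with a log-concave density, and let $\mathbb EX=0$, $\mathbb EX^2=1$. Then $|\mathbb EX^3|\le2$, $\mathbb EX^4=O(1)$, and $\mathbb P(X\ge t)\ge e^{-1}-|t|$ for all real $t$.*

**THEOREM 2.3** ([16, 17]). *Let $\phi$ be a continuous convex function on a given ball in $\mathbb R^d$, with oscillation at most $V$. Let $\bar y$ and $\Sigma$ be the mean and the covariance of the density proportional to $e^{-\phi}$, and let $\epsilon,p\in(0,\frac12)$. Using $(d\epsilon^{-1}\log((2+V)/p))^{O(1)}$ operations and values of $\phi$, a randomized algorithm finds $\widehat y$ and $\widehat\Sigma$ such that, with probability at least $1-p$,*

$$\|\widehat y-\bar y\|_{\Sigma^{-1}}\le\epsilon,\qquad(1-\epsilon)\Sigma\preceq\widehat\Sigma\preceq(1+\epsilon)\Sigma.$$

The last algorithm rounds the density, samples from it, and returns the empirical moments.

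## 3. Algorithm

In a rooted tree, $o$ denotes the root, $v^-$ the parent of a node $v$, and $u$ always a leaf. Suppose that each node $v\neq o$ has a *conductance* $\sigma_v>0$. Suppose also that each leaf has an index $i(u)\in\{1,\dots,m\}$ and a weight $\theta_u>0$, with

$$\sum_{u:\,i(u)=i}\theta_u=1\quad\text{for all }i,\qquad\sigma_u=\omega\theta_u.$$

For a family $z=(z_v)$ of vectors in $\mathbb R^d$ with $z_o=0$, define the *average* $\bar z\in\mathbb R^{md}$ and the *energy* by

$$\bar z_i=\sum_{u:\,i(u)=i}\theta_uz_u,\qquad\mathcal E(z)=\sum_{v\ne o}\sigma_v\|z_v-z_{v^-}\|^2+\sum_u\theta_uc_{i(u)}\|z_u\|^2.$$

We call these data a *tree model of $M$ with distortion $K$* if

$$\|\bar z\|_M^2\le\mathcal E(z)\quad\text{for all }z, \tag{3.1}$$

and if every $x\in\mathbb R^{md}$ has a *lift* $z$ satisfying

$$z_u=x_{i(u)}\ \text{ for all }u,\qquad\|z_v\|\le\|x\|\ \text{ for all }v,\qquad\mathcal E(z)\le K\|x\|_M^2. \tag{3.2}$$

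From now on, $K=O(\Lambda^{13})$ is the integer provided by Theorem 4.3 below.

At an iterate $x^k$, the preconditioned projected gradient step would minimize

$$F(y)=(Ax^k-b)^\top(y-x^k)+\tfrac12\|y-x^k\|_M^2+\sum_i\bigl(\chi_i(y_i)-\chi_i(x_i^k)\bigr).$$

We approximate this step as follows. Given $y$ with $F(y)<\infty$, put $q=Ax^k-b+(M\otimes I_d)(y-x^k)$ and

$$\psi_i(e_i)=q_i^\top e_i+\chi_i(y_i+e_i)-\chi_i(y_i),\qquad\psi(e)=\sum_i\psi_i(e_i).$$

Then

$$F(y+e)-F(y)=\psi(e)+\tfrac12\|e\|_M^2. \tag{3.3}$$

The scale of the error is measured by

$$E=-\min_e\left(\psi(e)+\tfrac12\|e\|^2\right)\ge0,\qquad R=\kappa\sqrt{2E},$$

which can be computed segment by segment. If $E=0$, then $y$ minimizes $F$ and is left unchanged. Otherwise let

$$T(z)=\sum_u\theta_u\psi_{i(u)}(z_u)+\tfrac12\mathcal E(z),\qquad T^*=\inf\{T(z):\|z_{u^-}\|\le R\text{ for all }u\}.$$

The *tree step* replaces $y$ by $y+\bar z$, where $z$ satisfies

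$$T(z)\le T^*+\frac E{2K}. \tag{3.4}$$

**ALGORITHM 3.1.** *Start from $x^0$ with $f(x^0)<\infty$, and obtain $x^{k+1}$ from $x^k$ as follows.*

(i) *Construct a tree model by Theorem 4.3, and set $y=x^k$.*

(ii) *Perform $2K$ tree steps. In each of them use the method of section 6, so that (3.4) fails with probability at most $1/(8K)$.*

(iii) *If a randomized routine has broken down or exhausted its operation bound, or if $F(y)>0$, set $x^{k+1}=x^k$. Otherwise set $x^{k+1}=y$.*

## 4. Construction of the tree model

In this section $x\in\mathbb R^m$, and inequalities between vectors and functions of vectors are understood entrywise. For $\alpha>0$, the matrix

$$G^\alpha=\alpha(L+\alpha I)^{-1}$$

is symmetric, has nonnegative entries, and has unit row sums. We define

$$S^\alpha_i=\sum_jG^\alpha_{ij}(x_j-x_i)^2,\qquad\delta(a,b)=\frac{|a-b|}{\max\{a,b\}}\quad(a,b>0).$$

Since $\delta(a,b)=1-e^{-|\log a-\log b|}$, we have

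$$\tfrac12\min\{1,|\log a-\log b|\}\le\delta(a,b)\le|\log a-\log b|. \tag{4.1}$$

**LEMMA 4.1.** *It holds that $\alpha\sum_iS_i^\alpha\le2x^\top Lx$. Moreover, let $g\ge1$ satisfy $(L+2\alpha I)g\ge0$, and put*

$$\Gamma=2+\max_i\log g_i,\qquad W_i=\sum_jw_{ij}\delta(g_i,g_j)^2.$$

*Then*

$$\sum_iW_ix_i^2\le2\Gamma\,x^\top(L+\alpha I)x,\qquad\sum_iW_iS_i^\alpha\le4\Gamma\,x^\top Lx. \tag{4.2}$$

*Proof.* Let $y=G^\alpha x$, so that $Ly=\alpha(x-y)$. Then

$$\alpha\sum_iS^\alpha_i=2\alpha x^\top(x-y)=2x^\top LG^\alpha x\le2x^\top Lx.$$

Taylor's formula gives $t-1-\log t\ge\frac12\delta(1,t)^2$. Taking $t=g_j/g_i$ and summing with the weights $w_{ij}$, we obtain

$$\tfrac12W_i\le(L\log g)_i-\frac{(Lg)_i}{g_i}\le(L\log g)_i+2\alpha\le\bigl((L+\alpha I)(\log g+2)\bigr)_i.$$

As $(L+\alpha I)^{-1}$ has nonnegative entries,

$$(L+\alpha I)^{-1}W\le2\Gamma. \tag{4.3}$$

Thus the nonnegative matrix $(L+\alpha I)^{-1}\operatorname{diag}(W)$ has row sums, and hence spectral radius, at most $2\Gamma$. This is the first inequality in (4.2).

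For the second, write $S^\alpha=Y+(x-y)^2$ with $Y=G^\alpha(x^2)-y^2$. The identity $(L(y^2))_i=2y_i(Ly)_i-\sum_jw_{ij}(y_i-y_j)^2$ yields

$$((L+\alpha I)Y)_i=\alpha(x_i-y_i)^2+\sum_jw_{ij}(y_i-y_j)^2\ge0.$$

By (4.3), therefore, $W^\top Y\le2\Gamma(\alpha\|x-y\|^2+2y^\top Ly)$. Adding the first inequality in (4.2) for the vector $x-y$, we get

$$\begin{aligned}W^\top S^\alpha&\le2\Gamma\left(2\alpha\|x-y\|^2+2y^\top Ly+(x-y)^\top L(x-y)\right)\\&=2\Gamma\,(x^\top Lx+y^\top Ly)\le4\Gamma\,x^\top Lx.\qquad∎\end{aligned}$$

We use the scales $\alpha_\ell=2^{\ell-J}$, $\ell=0,\dots,J$, so that $\alpha_0\le\kappa^{-1}$ and $\alpha_J=1$. Indices $i,j$ are called *$\ell$-close* if $\sum_k|G^{\alpha_\ell}_{ik}-G^{\alpha_\ell}_{jk}|\le1$. In that case the numbers $\min\{G^{\alpha_\ell}_{ik},G^{\alpha_\ell}_{jk}\}$ have sum at least $\frac12$ over $k$. Summing $(x_i-x_j)^2\le2(x_i-x_k)^2+2(x_j-x_k)^2$ with these weights gives

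$$(x_i-x_j)^2\le4\left(S_i^{\alpha_\ell}+S_j^{\alpha_\ell}\right). \tag{4.4}$$

Closeness can be certified by a few vectors to which Lemma 4.1 applies. Put $B_0=8\log(9m)$ and $a_0=1/(8B_0+26)$.

**LEMMA 4.2.** *In $N\Lambda^{O(1)}$ operations one can compute families $\mathcal G_0,\dots,\mathcal G_J$ of $O(\Lambda)$ vectors each so that, with probability at least $0.9$, the following holds for all $\ell$.*

(a) *Each $g\in\mathcal G_\ell$ satisfies $g\ge1$, $\max_i\log g_i=O(\Lambda)$, and $(L+\alpha_\ell I)g\ge0$.*

(b) *If $|\log g_i-\log g_j|<2a_0$ for all $g\in\mathcal G_\ell$, then $i$ and $j$ are $\ell$-close.*

*Proof.* Fix $\ell$ and write $G=G^{\alpha_\ell}$. Draw a vector $\xi$ with independent standard Cauchy entries, and let $\xi^\pm$ be its positive and negative parts. Using Theorem 2.1, compute $g^+$ and $g^-$ such that

$$(L+\alpha_\ell I)g^\pm=\alpha_\ell(2+\xi^\pm+r^\pm),\qquad\|r^\pm\|_\infty\le\tfrac18.$$

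The family $\mathcal G_\ell$ collects these vectors from $O(\Lambda)$ independent trials.

With probability at least $0.99$, all $O(m\Lambda^2)$ Cauchy numbers are $O(m\Lambda^2)$ in absolute value. Then (a) holds, and the accuracy $\epsilon=(2m\kappa)^{-O(1)}$ suffices in Theorem 2.1. By Markov's inequality, the operation bound then holds with probability at least $0.99$.

Suppose that $i,j$ are not $\ell$-close. Then $(G\xi)_i-(G\xi)_j$ is a Cauchy variable with scale greater than $1$, so its absolute value is at least $1$ with probability at least $\frac12$. Truncating the entries of $\xi$ at $8m$, we also find

$$\mathbb P\bigl((G|\xi|)_i>B_0\bigr)\le\frac1{4\pi}+\frac{\log(1+64m^2)}{\pi B_0}\le\frac14.$$

The vector $g^+-g^-$ differs from $G\xi$ by at most $\frac14$ in each entry. Hence, with probability at least $\frac14$, one of the vectors $g=g^\pm$ satisfies $|g_i-g_j|\ge\frac14$ and $g_i\le B_0+3$. For this vector,

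$$|\log g_i-\log g_j|\ge\delta(g_i,g_j)\ge\frac1{4B_0+13}=2a_0.$$

The event used here depends only on $\xi$. A union bound over $i,j,\ell$ shows that $O(\Lambda)$ trials give (b) with probability at least $0.99$. ∎

**THEOREM 4.3.** *In $N\Lambda^{O(1)}$ operations one can construct, with probability at least $\frac34$, a tree model of $M$ with $O(N)$ leaves, height $J+2$, and distortion $K=O(\Lambda^{13})$.*

*Proof.* Assume that the conclusions of Lemma 4.2 hold, and let $Q=O(\Lambda^2)$ be the total number of vectors $g$.

*The tree.* For each $g$ draw an independent uniform shift $\zeta_g\in[0,1)$. With the shifts fixed, let $p_i^g$ be the distribution of the integer *label*

$$\left\lfloor\zeta_g+a_0^{-1}\log g_i+U/Q\right\rfloor,\qquad U\text{ uniform on }[0,1).$$

For a string $v=(v_g)$ of labels indexed by the vectors of $\mathcal G_0,\dots,\mathcal G_\ell$, put

$$\theta_v(i)=\prod_gp_i^g(v_g).$$

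The nodes of level $\ell$ are the strings with $\theta_v\not\equiv0$. The parent is obtained by deleting the labels of $\mathcal G_\ell$, and the root is the empty string. Each node $v$ of level $J$ receives one leaf $u$ for every $i$ with $\theta_v(i)>0$, and we set $i(u)=i$, $\theta_u=\theta_v(i)$. The functions $\theta_v$ of one level sum to $1$, and for $\ell<J$ each of them is the sum of the functions of its children.

For a node $v$ of level $\ell$ we define

$$\sigma_v=\omega\Bigl(\sum_{i<j}w_{ij}\,\pi^\ell_{ij}\,|\theta_v(i)-\theta_v(j)|+\alpha_0\sum_i\theta_v(i)\Bigr),\qquad\pi^\ell_{ij}=\sum_{v'\text{ of level }\ell}|\theta_{v'}(i)-\theta_{v'}(j)|.$$

*Its size.* The distribution $p^g_i$ has two atoms with probability $1/Q$ over $\zeta_g$, and one atom otherwise. So the number $n_i$ of leaves with index $i$ has expectation $(1+1/Q)^Q<3$. Let $N_i\ge1$ be the number of nonzero entries in row $i$ of $M$. With probability at least $0.9$, we have $\sum_iN_in_i\le30N$. In that case, listing and sorting the strings produces the tree and its conductances in $N\Lambda^{O(1)}$ operations.

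It suffices to prove (3.1) and (3.2) for $d=1$, since the general case follows coordinate by coordinate.

*Proof of (3.1).* We have $\bar z=\sum_{\ell=0}^{J+1}e^\ell$, where

$$e_i^\ell=\sum_{v\text{ of level }\ell}\theta_v(i)(z_v-z_{v^-})\quad(\ell\le J),\qquad e_i^{J+1}=\sum_{u:\,i(u)=i}\theta_u(z_u-z_{u^-}).$$

For $\ell\le J$, the Cauchy inequality gives

$$(e_i^\ell-e_j^\ell)^2\le\pi_{ij}^\ell\sum_{v\text{ of level }\ell}|\theta_v(i)-\theta_v(j)|(z_v-z_{v^-})^2.$$

Hence $\omega\|e^\ell\|_L^2$ is at most the contribution of level $\ell$ to $\sum_v\sigma_v(z_v-z_{v^-})^2$. The same holds for $e^{J+1}$ and the leaves, by $L\preceq I$ and Jensen's inequality. Finally,

$$\|\bar z\|_L^2\le\omega\sum_{\ell=0}^{J+1}\|e^\ell\|_L^2,\qquad\sum_ic_i\bar z_i^2\le\sum_u\theta_uc_{i(u)}z_u^2,$$

which proves (3.1).

*Proof of (3.2).* Put $z_u=x_{i(u)}$. For $v$ of level $\ell$, put $z_v=x_j$, where $j$ minimizes $S_j^{\alpha_\ell}$ on the support of $\theta_v$. Clearly $|z_v|\le\|x\|$.

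Two indices $i,j$ in this support have a common possible label for every $g\in\mathcal G_\ell$. Thus $|\log g_i-\log g_j|<2a_0$, and they are $\ell$-close. By (4.4),

$$(x_i-z_v)^2\le8S_i^{\alpha_\ell}\quad\text{whenever }\theta_v(i)>0. \tag{4.5}$$

Let $Z^\ell=S^{\alpha_\ell}+S^{\alpha_{\ell-1}}$ for $\ell\ge1$, and $Z^0=S^{\alpha_0}+x^2$. Applying (4.5) to $v$ and to its parent, or using $z_o=0$, we get $(z_v-z_{v^-})^2\le16Z_i^\ell$ whenever $\theta_v(i)>0$. Consequently,

$$\sum_{v\text{ of level }\ell}\sigma_v(z_v-z_{v^-})^2\le16\omega\Bigl(\sum_{i<j}w_{ij}(\pi_{ij}^\ell)^2(Z_i^\ell+Z_j^\ell)+\alpha_0\sum_iZ_i^\ell\Bigr). \tag{4.6}$$

Comparing two shifted uniform distributions and using (4.1), we see that

$$\|p_i^g-p_j^g\|_1\le2\min\{1,Qa_0^{-1}|\log g_i-\log g_j|\}\le4Qa_0^{-1}\delta(g_i,g_j).$$

The $\ell_1$ distance of product distributions is at most the sum of the distances of their factors. Therefore

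$$(\pi_{ij}^\ell)^2\le16Q^3a_0^{-2}\sum_g\delta(g_i,g_j)^2,$$

where $g$ runs through $\mathcal G_0,\dots,\mathcal G_\ell$. Each such $g$ satisfies $(L+\alpha_\ell I)g\ge0$. So Lemma 4.1 applies with $\Gamma=O(\Lambda)$, both for $\alpha=\alpha_\ell$ and, if $\ell\ge1$, for $\alpha=\alpha_{\ell-1}$. It bounds (4.6) by

$$O(\omega Q^4a_0^{-2}\Lambda)\,x^\top(L+\alpha_0I)x=O(\Lambda^{12})\|x\|_M^2.$$

By (4.5) and Lemma 4.1 with $\alpha_J=1$, the leaves contribute at most $16\omega x^\top Lx+\sum_ic_ix_i^2$ to $\mathcal E(z)$. Summation over the levels completes the proof. ∎

## 5. Rate of convergence

**THEOREM 5.1.** *Assume (2.1) and (2.2). The iterates of Algorithm 3.1 satisfy $f(x^{k+1})\le f(x^k)$ and*

$$\mathbb E\bigl[f(x^{k+1})-f(x^*)\mid x^k\bigr]\le\eta\bigl(f(x^k)-f(x^*)\bigr),\qquad\eta=1-\frac1{4\gamma}. \tag{5.1}$$

*Consequently,*

$$\mathbb E\|x^k-x^*\|_A^2\le2\eta^k\bigl(f(x^0)-f(x^*)\bigr). \tag{5.2}$$

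*Proof.* By (2.2), $f(y)-f(x^k)\le F(y)$, so rule (iii) ensures monotonicity. By (2.2) and (2.3),

$$\min F\le F\bigl(x^k+\gamma^{-1}(x^*-x^k)\bigr)\le-\gamma^{-1}\bigl(f(x^k)-f(x^*)\bigr). \tag{5.3}$$

With probability at least $\frac34-\frac{2K}{8K}=\frac12$, the tree model is valid and all tree steps satisfy (3.4). Assume that this happens, and consider one tree step. Let $e^*$ minimize (3.3), and put $\Delta=F(y)-\min F$.

From (2.1) and (2.3) we obtain $E\le\Delta\le\kappa E$. Strong convexity gives $\frac12\|e^*\|_M^2\le\Delta$, and hence $\|e^*\|\le R$. The lift of $e^*/K$ is thus admissible in the definition of $T^*$, and

$$T^*\le\psi(e^*/K)+\tfrac K2\|e^*/K\|_M^2\le-\Delta/K.$$

The convexity of the $\psi_i$, (3.1), and (3.4) now yield

$$F(y+\bar z)-F(y)\le T(z)\le-\frac\Delta{2K}.$$

After $2K$ tree steps, $\Delta$ has been at least halved. Since $F(x^k)=0$, this means that $F(y)\le\frac12\min F$. By (5.3), the error in $f$ is then multiplied by at most $1-1/(2\gamma)$. In the remaining cases it does not increase, which proves (5.1). The bound (5.2) follows from $\frac12\|x-x^*\|_A^2\le f(x)-f(x^*)$. ∎

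If $M$ is a multiple of the identity, one can take $\gamma=\kappa(A)$, and $\eta$ is the factor of [14].

## 6. Implementation

It remains to achieve (3.4) in nearly linear time. We smooth the functions at the leaves and gradually remove the smoothing. Between consecutive stages, we correct linear approximations at the leaves one at a time.

### 6.1. The smoothed problem

Minimizing $T$ over the variable of a leaf $u$, with the value $y$ at its parent fixed, produces the finite convex function

$$\phi_u(y)=\theta_u\min_{e\in\mathbb R^d}\left(\psi_{i(u)}(e)+\tfrac12c_{i(u)}\|e\|^2+\tfrac\omega2\|e-y\|^2\right). \tag{6.1}$$

Its value and the minimizer are obtained in $O(d)$ operations. We now let $z_u$ denote a copy of the value at the parent, and arrive at the problem

$$\text{minimize}\quad\sum_u\phi_u(z_u)+\sum_{v\ne o}\frac{\|z_v-z_{v^-}\|^2}{2r_v}\quad\text{subject to}\quad z_o=0,\ \ z_u\in B. \tag{6.2}$$

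Here $B$ is the ball of radius $R$ about the origin, $r_u=0$ for leaves, and $r_v=1/\sigma_v$ otherwise. A zero *resistance* $r_v$ stands for the constraint $z_v=z_{v^-}$. By inserting nodes of zero resistance, we make the tree binary, of height $O(\Lambda^2)$.

Until Theorem 6.6, we consider (6.2) on any binary tree with $n$ leaves and height $h$, with any $r_v\ge0$ and any continuous convex functions $\phi_u$ on $B$.

Given *forces* $s_u\in\mathbb R^d$ at the leaves, let $s_v$ be their sum over the subtree of $v$. The pair $(z,s)$ is *balanced* if $z_o=0$ and $z_v=z_{v^-}-r_vs_v$ for all $v\ne o$. Balanced pairs form a linear space. Summation by parts shows that they satisfy

$$s_v^\top z_v=\sum_{u\text{ in the subtree of }v}s_u^\top z_u+\sum_{v'\text{ strictly below }v}r_{v'}\|s_{v'}\|^2. \tag{6.3}$$

In particular, $\sum_us_u^\top z_u\le0$.

For one function $\phi=\phi_u$, put

$$\Phi(s)=\log\int_Be^{s^\top y-\phi(y)}\,dy,\qquad s\in\mathbb R^d.$$

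Then $\nabla\Phi(s)$ and $\Sigma(s)=\nabla^2\Phi(s)$ are the mean and the covariance of the log-concave density proportional to the integrand. As observed in [3], the third moment bound of Theorem 2.2 says that $\Phi$ is self-concordant. Hence, by [19, section 4.1], with $a=\|t\|_{\Sigma(s)}$,

$$t^\top\bigl(\nabla\Phi(s+t)-\nabla\Phi(s)\bigr)\ge\frac{a^2}{1+a}, \tag{6.4}$$

$$(1-a)^2\Sigma(s)\preceq\Sigma(s+t)\preceq(1-a)^{-2}\Sigma(s)\quad\text{if }a<1. \tag{6.5}$$

We define the *residual* $\operatorname{res}(y,s)=\|y-\nabla\Phi(s)\|_{\Sigma(s)^{-1}}$.

**LEMMA 6.1.** *There is an absolute constant $C_0\ge10$ with the following properties.*

(a) *If $(y,s)$ and $(y',s')$ have residuals at most $\epsilon\le\frac1{10}$, then $(y-y')^\top(s-s')\ge-2\epsilon^2$.*

(b) *If $D\le1/C_0$, $(1-D)\Sigma(s)\preceq\widehat\Sigma\preceq(1+D)\Sigma(s)$, and $\|t\|_{\widehat\Sigma}\le D$, then*

$$\operatorname{res}(y+\widehat\Sigma t,s+t)\le2\operatorname{res}(y,s)+C_0D^2.$$

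(c) *If $\operatorname{res}(y,s)\le\frac1{10}$, then $y\in B$ and $\phi(y)-s^\top y\le\min_{y'\in B}(\phi(y')-s^\top y')+8d$.*

(d) *If $\operatorname{res}(y,s)\le\frac1{10}$ and $0<\tau\le1/(C_0d)$, then multiplying $\phi$ and $s$ by $1+\tau$ increases the residual by at most $C_0\tau d$.*

(e) *If $\phi$ has oscillation $V\le1/C_0$, then $\operatorname{res}(0,0)\le C_0V$.*

*Proof.* (a) Let $a$ be the larger of $\|s-s'\|_{\Sigma(s)}$ and $\|s-s'\|_{\Sigma(s')}$. By (6.4), the product is at least $a^2/(1+a)-2\epsilon a$. This is nonnegative for $a\ge1$, and at least $a^2/2-2\epsilon a\ge-2\epsilon^2$ for $a\le1$.

(b) We have $\|t\|_{\Sigma(s)}\le2D$ and

$$y+\widehat\Sigma t-\nabla\Phi(s+t)=y-\nabla\Phi(s)+\int_0^1\bigl(\widehat\Sigma-\Sigma(s+\lambda t)\bigr)t\,d\lambda.$$

By (6.5), the integral is $O(D^2)$ in the norm of $\Sigma(s)^{-1}$, and passing to the norm of $\Sigma(s+t)^{-1}$ costs at most a factor $2$.

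(c) Let $Y\ge0$ be the function $\phi(y')-s^\top y'$ minus its minimum, attained at $y_0$. By convexity, $Y((y'+y_0)/2)\le Y(y')/2$. A change of variables gives $\int_Be^{-Y/2}\le2^d\int_Be^{-Y}$, that is, $\mathbb Ee^{Y/2}\le2^d$. Hence

$$\mathbb EY\le2d,\qquad\mathbb EY^2=O(d^2). \tag{6.6}$$

By Theorem 2.2, every half-space whose boundary contains $y$ has probability at least $e^{-1}-\frac1{10}>\frac14$. So $y$ is interior to $B$. On one such half-space, $Y\ge Y(y)$, and (6.6) gives $Y(y)\le8d$.

(d) The new measure has density $q=e^{-\tau Y}/\mathbb Ee^{-\tau Y}$ with respect to the old one. By (6.6), $\mathbb E(q-1)^2=O(\tau^2d^2)$. Take an affine function with old mean $0$ and old variance $1$. By the Cauchy inequality and the fourth moment bound, its new mean is $O(\tau d)$ and its new variance is $1+O(\tau d)$. This gives the assertion.

(e) Repeat the last argument with the uniform measure on $B$, whose mean is $0$, as the old measure, and with $q=1+O(V)$. ∎

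### 6.2. Centering

Let $\Theta=\lfloor\log_2n\rfloor+2$ and

$$D=\frac1{20(C_0+2)\Theta(3\Theta+5)},\qquad\rho=(C_0+2)D^2,\qquad\vartheta=20\Theta\rho.$$

These choices give

$$D=(3\Theta+5)\vartheta,\qquad10\rho\le\vartheta,\qquad5\rho\le\tfrac1{10}. \tag{6.7}$$

Our goal is to turn a balanced pair whose leaf residuals are at most $2\rho$ into one whose leaf residuals are at most $\rho$. We estimate moments by Theorem 2.3 with $\epsilon=D^2$, and we assume until Theorem 6.5 that all estimates succeed.

Each leaf carries a *linearization*

$$s_u=\widehat s_u+H_u(z_u-\widehat y_u),\qquad H_u=\widehat\Sigma_u^{-1}, \tag{6.8}$$

where $\widehat\Sigma_u$ is an estimate of the covariance at $\widehat s_u$. Exactly one balanced pair satisfies all the equations (6.8). Indeed, write (6.8) as $s_u=H_uz_u+k_u$. Elimination from the leaves upward gives $s_v=H_vz_v+k_v$ at every node, where

$$H_v=\sum_{v'\text{ child of }v}H_{v'}(I+r_{v'}H_{v'})^{-1},\qquad k_v=\sum_{v'\text{ child of }v}(I+r_{v'}H_{v'})^{-1}k_{v'}. \tag{6.9}$$

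The values are then determined from the root downward by

$$z_v=P_v(z_{v^-}):=(I+r_vH_v)^{-1}(z_{v^-}-r_vk_v). \tag{6.10}$$

We call this the *current pair*. The *drift* of a leaf is $\|z_u-\widehat y_u\|_{H_u}=\|s_u-\widehat s_u\|_{\widehat\Sigma_u}$.

To *refresh* $u$ means to set $\widehat s_u$ to the current $s_u$, and to let $\widehat y_u,\widehat\Sigma_u$ be the estimated mean and covariance there. The current pair changes accordingly. Subsection 6.3 will supply estimates of all drifts with error at most $\vartheta$.

**ALGORITHM 6.1.** *The input is a balanced pair with all residuals at most $2\rho$. For every leaf, set $\widehat y_u=z_u$, $\widehat s_u=s_u$, and estimate $\widehat\Sigma_u$. Then repeatedly perform the first applicable action.*

(i) *(Urgent step.) If the largest estimated drift is at least $3\vartheta$, refresh a leaf that attains it.*

(ii) *(Regular step.) If some leaf has never been refreshed, refresh it.*

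(iii) *Return the current pair.*

*Time $t$* means the state after $t$ refreshes. All drifts vanish at time $0$. By Lemma 6.1(b), a leaf with drift at most $D$ has residual at most $5\rho$. If it has been refreshed, its residual is at most $\rho$.

**LEMMA 6.2.** *Suppose that a leaf with drift at most $D$ is refreshed. Then its new drift is at most $\vartheta$, and every other drift changes by at most $\vartheta$.*

*Proof.* Let $u_0$ be the leaf, and let $\zeta$ be its old value minus the new $\widehat y_{u_0}$. In the new norm,

$$\|\zeta\|_{H_{u_0}}\le\frac{5\rho+D^2}{\sqrt{1-D}}\le10\rho\le\vartheta.$$

Let $t_u$ be the change of $s_u$. The change of $z_u$ is $\widehat\Sigma_ut_u$ for $u\ne u_0$, and $\widehat\Sigma_{u_0}t_{u_0}-\zeta$ for $u_0$. The changes form a balanced pair, so $\sum_u\|t_u\|^2_{\widehat\Sigma_u}\le t_{u_0}^\top\zeta$. The Cauchy inequality gives $\sum_u\|t_u\|_{\widehat\Sigma_u}^2\le\vartheta^2$, which implies both claims. ∎

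A node $v$ is *quiet* on $[a,b]$ if no leaf of its subtree is refreshed in steps $a+1,\dots,b$. Then $H_v$ and $k_v$ are constant on $[a,b]$. If, in addition, its values at times $a$ and $b$ differ by at least $\vartheta'$ in the norm of $H_v$, we call $(v,[a,b])$ an *excursion of size $\vartheta'$*.

A family of excursions is *disjoint* if none of its nodes lies strictly below another, and intervals belonging to the same node have disjoint interiors.

**LEMMA 6.3.** *Let $0\le a<b\le2n$, and let all drifts be at most $D$ at all times in $[a,b]$. Then a disjoint family of excursions of size $\vartheta'$ within $[a,b]$ has at most $\frac14(\vartheta/\vartheta')^2(b-a)$ members.*

*Proof.* Let $I\subset[a,b]$ be an interval with integer endpoints, and let $(z^I,s^I)$ be the difference of the current pairs at these endpoints. Apply (6.3) to this difference at the root, where the left-hand side is zero.

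At most $|I|$ leaves are refreshed during $I$. By Lemma 6.1(a), each of them contributes at least $-50\rho^2$ to the right-hand side. All other terms are nonnegative by (6.8). For a quiet node $v$, the quantity $\|z_v^I\|_{H_v}^2=(s_v^I)^\top z_v^I$ is the sum of the terms from its subtree. Hence

$$\sum_v\|z_v^I\|_{H_v}^2\le50\rho^2|I| \tag{6.11}$$

for any set of nodes that are quiet on $I$ and have disjoint subtrees.

We conclude by the dyadic argument of Rademacher and Menshov. The interval of an excursion splits into at most $2\Theta$ intervals of the form $I=[j2^k,(j+1)2^k]$. For these,

$$\vartheta'^2\le2\Theta\sum_I\|z_v^I\|_{H_v}^2.$$

In a disjoint family, each pair $(v,I)$ occurs at most once. The dyadic intervals contained in $[a,b]$ have total length at most $\Theta(b-a)$. By (6.11), the family has at most $100\Theta^2\rho^2(b-a)/\vartheta'^2$ members, and $100\Theta^2\rho^2=\vartheta^2/4$. ∎

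The next proof follows the pattern of the cup-emptying argument of Dietz and Sleator [6]: a large drift can build up only over an exponentially long time.

**LEMMA 6.4.** *Algorithm 6.1 stops after fewer than $2n$ refreshes, no drift ever exceeds $D$, and all residuals of the output are at most $\rho$.*

*Proof.* Let $D_t$ be the largest drift at time $t$. We show by induction that $D_t\le D-\vartheta$ for $t\le2n$. If this holds before time $t$, then $D_t\le D$ by Lemma 6.2, so Lemma 6.3 is available on $[0,t]$.

Suppose that $D_t>D-\vartheta$. For $j=0,\dots,\Theta$, put

$$\lambda_j=D-(3j+1)\vartheta,$$

which is at least $4\vartheta$ by (6.7). Let $a_j<t$ be the last time before $t$ at which the largest drift was at most $\lambda_j$.

Fix $j<\Theta$ and a time $b\in(a_j,t]$, so that $D_b>\lambda_j$. If $b<t$, then step $b+1$ is urgent, and we let $u_b$ be the leaf that it refreshes. If $b=t$, let $u_b$ be a leaf of largest drift. In both cases the drift of $u_b$ at time $b$ exceeds $\lambda_j-2\vartheta=\lambda_{j+1}+\vartheta$.

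Let $b'$ be the time of the last refresh of $u_b$ in $(a_{j+1},b]$, or $a_{j+1}$ if there is none. At time $b'$, the drift of $u_b$ is at most $\lambda_{j+1}$. Thus $(u_b,[b',b])$ is an excursion of size $\vartheta$ within $[a_{j+1},t]$. These $t-a_j$ excursions are disjoint, because $u_b$ is refreshed in step $b+1$ whenever $b<t$. Lemma 6.3 yields

$$t-a_{j+1}\ge4(t-a_j).$$

Hence $t\ge4^\Theta>2n$, a contradiction. The induction is complete.

An urgent step refreshes a leaf whose drift is at least $2\vartheta$. At its previous refresh, or at time $0$, this drift was at most $\vartheta$. Urgent steps therefore give disjoint excursions of size $\vartheta$, and at most $t/4$ of the first $t\le2n$ steps are urgent. At most $n$ steps are regular, so time $2n$ is never reached. On termination every leaf has been refreshed, and its residual is at most $\rho$. ∎

### 6.3. Maintaining the drifts

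We store $H_v$, $k_v$, and a vector $\widetilde z_v$ at every node, with $\widetilde z_v=z_v$ at time $0$. A refresh obtains the exact $s_u$ by following (6.10) from the root, and then updates (6.9) along the same path.

After each refresh we *open* the root. To open $v$ means to set $\widetilde z_v=z_v$, to compute the exact values at its children by (6.10), and to open each child $v'$ that lies on the refreshed path or satisfies

$$\|z_{v'}-\widetilde z_{v'}\|_{H_{v'}}>\vartheta/h.$$

This procedure maintains the inequalities

$$\|P_v(\widetilde z_{v^-})-\widetilde z_v\|_{H_v}\le\vartheta/h\qquad(v\ne o),$$

since the quantities involved change only in steps in which $v^-$ is opened. By (6.9), $P_v$ is nonexpansive from the norm of $H_{v^-}$ to the norm of $H_v$. Induction on the depth gives $\|z_u-\widetilde z_u\|_{H_u}\le\vartheta$ at every leaf. So the numbers $\|\widetilde z_u-\widehat y_u\|_{H_u}$ are the required estimates, and we keep them in a heap.

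There are $O(nh)$ openings on refreshed paths. Any other opening of a node ends an excursion of size $\vartheta/h$ that began at its previous opening, or at time $0$. For nodes of a fixed depth these excursions are disjoint, and Lemma 6.3 bounds their number by $nh^2/2$.

Algorithm 6.1 thus requires at most $3n$ moment estimates and $O(nh^3(d^3+\Theta))$ other operations.

### 6.4. The total cost

**THEOREM 6.5.** *Consider (6.2) on a binary tree with $n$ leaves and height $h$. Let the $\phi_u$ be continuous and convex on $B$, with oscillations at most a given $V>0$, and let $\epsilon,p\in(0,\frac12)$. With probability at least $1-p$, one can find a feasible point whose value is within $\epsilon V$ of the minimum, using*

$$n\left(dh\log\frac{n}{\epsilon p}\right)^{O(1)}$$

*operations and values of the $\phi_u$.*

*Proof.* Multiplying the objective by $\beta$ replaces $\phi_u$ by $\beta\phi_u$ and $r_v$ by $r_v/\beta$. Begin with $\beta=\rho/(C_0V)$. By Lemma 6.1(e), the balanced pair $(0,0)$ has residuals at most $\rho$.

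Put $\tau=\rho/(C_0d)$ and repeat the following stage. First multiply $\beta$ and all forces by $1+\tau$. The pair remains balanced, and its residuals are at most $2\rho$ by Lemma 6.1(d). Then apply Algorithm 6.1, which restores the bound $\rho$. After $O(\tau^{-1}\log(dn/(\epsilon\rho)))$ stages we have $\beta\ge8dn/(\epsilon V)$, and we stop.

For a balanced pair, $z$ minimizes the sum of $\sum_us_u^\top z_u$ and the quadratic part of the scaled objective. By Lemma 6.1(c), $z_u$ lies in $B$ and minimizes $\beta\phi_u(y)-s_u^\top y$ there up to $8d$. Adding these statements shows that $z$ minimizes the scaled objective up to $8dn$. Its error in (6.2) is therefore at most $\epsilon V$.

To bound the cost of the moment estimates, we need a bound on the forces. Whenever moments are estimated, all residuals are at most $5\rho$. Comparison with the point of $B$ that maximizes $s_u^\top y$ in Lemma 6.1(c) gives

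$$R\|s_u\|\le s_u^\top z_u+\beta V+8d.$$

Since $\sum_us_u^\top z_u\le0$, it follows that $R\sum_u\|s_u\|\le n(\beta V+8d)$. Hence Theorem 2.3 is applied only to functions of oscillation $(dn/\epsilon)^{O(1)}$, as long as no earlier estimate has failed. We divide the failure probability $p$ equally among the at most $3n$ estimates of every stage. Subsection 6.3 accounts for the remaining operations. ∎

**THEOREM 6.6.** *Assume (2.1) and (2.2), and let the closed proper convex functions $\chi_i$ be given by the oracles of section 2. One step of Algorithm 3.1 costs one multiplication by $A$ and $N(d\Lambda)^{O(1)}$ operations. For $\epsilon,p\in(0,1)$ and $k\ge4\gamma\log(1/(\epsilon p))$, with probability at least $1-p$,*

$$f(x^k)-f(x^*)\le\epsilon\bigl(f(x^0)-f(x^*)\bigr).$$

*Proof.* Consider the functions (6.1). Taking $e=0$ shows that $\phi_u\le\omega R^2/2$ on $B$. The definition of $E$ gives $\phi_u(0)\ge-E$. By convexity,

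$$\phi_u(y)\ge2\phi_u(0)-\phi_u(-y)\ge-2E-\omega R^2/2\qquad(y\in B).$$

So the oscillations are at most $V=2E(1+\omega\kappa^2)$.

Apply Theorem 6.5 with relative accuracy $E/(2KV)$ and failure probability $1/(8K)$, and recover the leaf variables from (6.1). The result satisfies (3.4). Since $n=O(N)$, $h=O(\Lambda^2)$, and $\log(KV/E)=O(\Lambda)$, the cost is $N(d\Lambda)^{O(1)}$. There are $2K=\Lambda^{O(1)}$ tree steps, and Theorem 4.3 bounds the cost of the tree model. The last assertion follows from (5.1) and Markov's inequality. ∎

## 7. Examples

*Example 7.1.* Let an arbitrary weighted graph and $\mu>0$ be given, and consider

$$\text{minimize}\quad\frac12\sum_{i<j}w_{ij}\|x_i-x_j\|^2+\frac\mu2\|x\|^2-x^\top b\quad\text{subject to}\quad x_i\in\Omega_i.$$

The sets $\Omega_i\subset\mathbb R^d$ may be balls, simplices, cones, or any other nonempty closed convex sets with available projections. Here $\gamma=1$, and after scaling we may take $\kappa=2+2\mu^{-1}\max_i\sum_jw_{ij}$. With probability at least $1-p$, the error is reduced by the factor $\epsilon$ in

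$$N(d\log2m\kappa)^{O(1)}\log\frac2{\epsilon p}$$

operations. Thus the nearly linear bound known for scalar bounds [5] holds for vector variables with arbitrary convex constraints. The weights and $\mu$ enter only through a logarithm, and the geometry of the sets does not enter at all.

*Example 7.2.* Let a linearly elastic body occupy a bounded Lipschitz polyhedral domain in $\mathbb R^3$, clamped on a part of its boundary of positive area. Let its elasticity tensor be bounded and uniformly positive definite. We use linear finite elements on a shape-regular tetrahedral mesh with $m$ free nodes, and $A$ is the stiffness matrix. No hierarchy of meshes is assumed.

At a contact node with normal $\nu_i$ and gap $l_i$, put

$$\chi_i(x_i)=\begin{cases}\max_{\lambda\in C_i}\lambda^\top x_i&\text{if }\nu_i^\top x_i\le l_i,\\ \infty&\text{otherwise.}\end{cases}$$

Here $C_i$ is the set of admissible friction forces in the tangent plane, a disc for isotropic and an ellipse for anisotropic Tresca friction. At the other nodes $\chi_i=0$. The proximal point splits into a normal and a tangential part, and by Moreau's identity the latter requires one projection onto $C_i$. The dual problem has simple bounds and circular or ellipsoidal constraints, as in [14].

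Let $M$ be the Laplacian of the edge graph of the mesh, weighted by the edge lengths, with the rows and columns of clamped nodes deleted. On each tetrahedron, the Dirichlet integral of an affine function is comparable to $\sum w_{ij}\|x_i-x_j\|^2$, summed over its edges. By Korn's inequality, a multiple of $M$ therefore satisfies (2.2), with $\gamma$ depending only on the body, its clamped part, and the shape regularity.

Moreover, $N=O(m)$. Joining each node to a clamped one by a path shows that we may take $\kappa=O(m^2h_{\max}/h_{\min})$, where $h_{\max}$ and $h_{\min}$ are the extreme edge lengths. Hence the convergence factor is independent of the mesh size and of the friction bounds, and a step costs $m\,(\log(2mh_{\max}/h_{\min}))^{O(1)}$ operations.

## 8. Comments and conclusions

We have shown that Laplacian preconditioning is compatible with arbitrary separable convex constraints. The estimate of [14] holds in expectation with the preconditioned condition number in place of $\kappa(A)$, and a step costs nearly linear time with a polynomial dependence on the segment size. The sets need not be smooth, bounded, or solid, and no nondegeneracy of the solution is required.

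The two parts of the proof can be used separately. Theorem 4.3 depends only on the matrix, so one tree model serves all $d$, all right-hand sides, and all constraints. Theorem 6.5 needs only function values and a bound on their oscillation.

The results have several limits. The algorithm is randomized and sequential, its analysis assumes exact arithmetic, and we have not tested it numerically. For Coulomb friction, our bounds apply to each problem with given friction in the method of successive approximations, but they say nothing about the convergence of that method. Finally, we do not know whether Theorem 6.6 extends to all block diagonally dominant preconditioners, for which the linear systems are solvable in nearly linear time [15].
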